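\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Long-horizon equilibria of risk-sensitive games]{Long-horizon equilibria of risk-sensitive continuous-time stochastic games: limit costs and inefficiency}
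\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several risk-averse players control a continuous-time Markov chain on a finite or denumerable state space. They observe the state but not each other's actions. Transition and cost rates may be unbounded. We assume an irreducible, locally finite transition graph that does not depend on the actions, and a Lyapunov condition whose rate dominates every multiple of the costs at infinity. We determine all limits of the costs per unit time of exact Nash equilibria of long finite-horizon games, when asymptotically negligible terminal costs are allowed. They form a nonempty compact convex set $\cQ$, described by scalar HJB equations with incentive constraints. If the state is enlarged by a countable public memory that preserves the assumptions, the costs of stationary ergodic equilibria lie in $\cQ$, and every interior point of $\cQ$ arises in this way. Incentives carry a risk premium that does not vanish with the horizon. As a result, a point of $\cQ$ is Pareto dominated unless, for some weights, all players of positive weight are best responding to one common eigenfunction. In an example with a separate signal for each player's action, cooperation disappears at an explicit level of risk aversion.

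\vspace{2mm}
\noindent{\bf Keywords:} Nonzero-sum game, risk-sensitive cost, principal eigenvalue, public memory, imperfect monitoring, folk theorem.
\end{abstract}

\maketitle

\section{INTRODUCTION}
This paper concerns nonzero-sum games for continuous-time Markov chains in which each player minimizes the expected exponential of an integral cost. The long-run theory of such games has concentrated on stationary strategies; see \cite{BG}, \cite{BPPS} for discrete time and \cite{GKP} for continuous time. Ghosh, Golui, Pal and Pradhan \cite{GGPP}, building on the control results of \cite{BP}, allowed unbounded rates under a Lyapunov condition. They proved that stationary Nash equilibria exist, and that these are exactly the minimizing selectors of a system of coupled Hamilton--Jacobi--Bellman (HJB) equations. Their characterization depends on what is called the state. If the players keep a public record of the past, the state and the record together define another game of the same kind, which may have new stationary equilibria. Which costs can be reached in this way? And which costs can occur in the long finite-horizon games that the ergodic criterion is meant to approximate?

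For risk-neutral players, questions of this type are well understood. Starting from the recursive method of \cite{APS}, Fudenberg and Levine \cite{FL} described the limit set of equilibrium payoffs of repeated games with imperfect public monitoring, under a dimension condition later removed in \cite{FLT}. H\"orner, Sugaya, Takahashi and Vieille \cite{HSTV} extended the description to finite stochastic games. When the signals distinguish the players' deviations, a folk theorem holds and efficient outcomes are attainable in the limit \cite{FLM}, \cite{FY}, \cite{HSTV}. The reason is that continuation payoffs can be moved between patient players at no loss. With exponential costs such transfers are no longer free.

We answer both questions under Assumptions \ref{A1} and \ref{A2} below. These require an irreducible, locally finite transition graph that does not depend on the actions, and a Lyapunov condition with a norm-like rate $\ell$ such that the costs are $o(\ell)$. Our results are as follows.
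\begin{enumerate}[(a)]
\item The limits of the costs per unit time of exact finite-horizon Nash equilibria, with history-dependent strategies and negligible terminal costs, form the set
\[
\cQ=\{x\in\R^N: p\cdot x+H(p)\le 0\text{ for all }p\in\Pi\}.
\]
Here $\Pi$ is an explicit set and $H(p)$ is the principal eigenvalue of one scalar HJB equation. No rank or dimension condition is needed (Theorems \ref{Teig} and \ref{Tmain}).
\item Enlarge the state by a countable public memory so that the two assumptions still hold. The costs of all stationary ergodic equilibria of all such games lie in $\cQ$ and include its interior (Theorem \ref{Tmain}).
\item A point of $\cQ$ is Pareto dominated unless, for some weights, the eigenfunction of the team problem also satisfies the best response condition of each player of positive weight (Theorem \ref{Tineff}). In Proposition \ref{P2} each player's action has its own signal, and yet $\cQ$ is a single inefficient point exactly when risk aversion reaches an explicit threshold.
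\end{enumerate}
Thus the folk theorem fails for the equilibria in (a) and (b). We do not claim that $\cQ$ contains the costs of every history-dependent equilibrium of the ergodic game. Also, if no terminal costs are allowed, all limits still lie in $\cQ$ but need not fill it (Remark \ref{Rzero}).

The closest earlier works are \cite{GGPP} and \cite{HSTV}. From \cite{FL} and \cite{HSTV} we take the idea of solving one incentive problem for each direction, and of keeping the direction fixed during a block of play. Steering a vector by half-space conditions is due to Blackwell \cite{Bl}. Reading incentives from a martingale representation follows \cite{EH} and \cite{Sa}. The conflict between incentives and risk sharing is familiar from agency theory \cite{HM}. Other failures of the folk theorem come from a lack of identification \cite{RMM} and, under recursive utility, from a preference for positively correlated outcomes \cite{KS}. We know of no earlier description of the limit set for exponential costs with unobserved actions, even with finitely many states.

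Section 2 sets up the model and defines $\cQ$. Section 3 solves the scalar equation, constructs the equilibria, proves the converse and then treats efficiency. Section 4 contains two examples.

\section{The game model}
There are $N\ge2$ players, and the game is specified by the following data.
\begin{itemize}
\item The state space $S$ is finite or denumerable, with at least two elements. We fix a reference state $i_0$.
\item At state $i$, player $k$ has a nonempty compact metric action set $U_k(i)$. We write $V_k(i)$ for the probability measures on it, $U(i)=\prod_kU_k(i)$ and $V(i)=\prod_kV_k(i)$.
\item The transition rates $\pi_{ij}(u)\ge0$, $j\neq i$, and the real cost rates $c_k(i,u)$ are continuous in $u\in U(i)$. Both are extended to $V(i)$ by integration. A positive risk parameter for player $k$ is absorbed in $c_k$.
\end{itemize}
Put $c=(c_1,\dots,c_N)$ and $\bar c(i)=\max_u|c(i,u)|$. A function on $S$ is \emph{norm-like} if its sublevel sets are finite. We write $f=o(g)$ if $\{|f|>\varepsilon g\}$ is finite for each $\varepsilon>0$. Logarithms and quotients of vectors are taken coordinatewise, $\one=(1,\dots,1)$, $e_k$ is the $k$th unit vector, and $\xi^p=\prod_k\xi_k^{p_k}$.

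\begin{assumption}\label{A1}
For each $i$ there is a finite set $S(i)\subset S\setminus\{i\}$ such that, for every $u\in U(i)$, $\pi_{ij}(u)>0$ if and only if $j\in S(i)$. The resulting directed graph is strongly connected.
\end{assumption}
Let $\cL^uf(i)=\sum_{j\in S(i)}\pi_{ij}(u)(f(j)-f(i))$.

\begin{assumption}\label{A2}
There are norm-like functions $W,\ell:S\to[1,\infty)$ and a constant $C_0\geq0$ such that $\cL^uW\le(C_0-\ell)W$ for all $u$, and $\bar c=o(\ell)$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} is automatic if $S$ is finite. It strengthens \cite[Assumption 2.2(b)]{GGPP}, where it suffices that $\ell-\max_uc_k$ be norm-like. That paper needs neither local finiteness nor a fixed graph. It does need a state from which all others can be reached in one jump, which we do not.
\end{remark}

Both assumptions are in force throughout. A \emph{strategy} of player $k$ is a process $v_k(t)\in V_k(Y(t-))$ that is predictable for the filtration $(\mathscr F_t)$ of the state process $Y$. It is \emph{stationary} if it is a function of $Y(t-)$. A profile $v=(v_1,\dots,v_N)$ and an initial state $i$ determine a law $P_i^v$. By Assumption \ref{A2} the process does not explode. Hence, by Assumption \ref{A1}, for fixed $i$ all these laws are equivalent on each $\mathscr F_T$.

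There is $C_1>0$ with $\cL^uW\le C_1$, and $W(Y(t))\exp\int_0^t(\ell-C_0)$ is a supermartingale. So for every profile, every stopping time $\tau\le T$ and every $f=o(\ell)$,
\begin{equation}\label{mom}
E_i^vW(Y(\tau))\le W(i)+C_1T,\qquad E_i^ve^{\int_0^T|f(Y(t))|dt}\le W(i)e^{C_fT}.
\end{equation}
For $0<\gamma\le1$, concavity of $y^\gamma$ and convexity of $y^{-\gamma}$ give
\begin{equation}\label{pow}
\cL^uW^\gamma\le\gamma(C_0-\ell)W^\gamma,\qquad \cL^uW^{-\gamma}\ge\gamma(\ell-C_0)W^{-\gamma}.
\end{equation}

The ergodic cost of player $k$, and his cost over the horizon $T$ with an $\mathscr F_T$-measurable terminal cost $\zeta\in\R^N$, are
\[
\rho_k^v(i)=\limsup_{T\to\infty}\frac1T\ln E_i^ve^{\int_0^Tc_k(Y(t),v(t))dt},\qquad
J_k^v(i,T,\zeta)=\ln E_i^ve^{\int_0^Tc_k(Y(t),v(t))dt+\zeta_k}.
\]
A profile is a \emph{Nash equilibrium} if no player can lower his cost by changing only his own strategy. For the ergodic cost this is required at every initial state.

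\begin{definition}
Terminal costs $\zeta^T$, indexed by an unbounded set of horizons, are \emph{negligible} at $i$ if for each $a>0$ the quantity $\sup_v\ln E_i^ve^{a|\zeta^T|}$ is finite and is $o(T)$ as $T\to\infty$. Let $\mathcal C(i)$ be the set of all limits of $J^{v^n}(i,T_n,\zeta^{T_n})/T_n$, where $T_n\to\infty$, the terminal costs are negligible at $i$, and $v^n$ is a Nash equilibrium of the corresponding game started at $i$.
\end{definition}
For instance, zero terminal costs are negligible, and so are terminal costs with $\|\zeta^T\|_\infty=o(T)$.

\begin{definition}
Let $M$ be a countable set. An \emph{extension} is a game on a state space $\hat S\subset S\times M$ in which the actions and costs at $(i,m)$ are those at $i$, and the transitions are
\[
(i,m)\to(j,m')\text{ at rate }\pi_{ij}(u)\mu(m'|i,m,j),\qquad (i,m)\to(i,m')\text{ at rate }q(m'|i,m).
\]
The probability kernel $\mu$ and the rates $q$ do not depend on the actions. The extension is \emph{stable} if it satisfies Assumptions \ref{A1} and \ref{A2} with some $\hat W$ and $\hat\ell$. Let $\cE$ be the set of ergodic cost vectors of stationary Nash equilibria of stable extensions.
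\end{definition}
The coordinate $m$ is a public memory, possibly updated at random. Every finite irreducible extension is stable.

We now describe the procedure that leads to $\cQ$. Suppose that a jump from $i$ to $j$ multiplies the expected exponential of player $k$'s future cost by $\xi_{jk}>0$. Write $\xi_j=(\xi_{j1},\dots,\xi_{jN})$ and $\xi=(\xi_j)_{j\in S(i)}$. At that instant the players face the one-shot game with costs
\begin{equation}\label{g}
g(i,v,\xi)=c(i,v)+\sum_{j\in S(i)}\pi_{ij}(v)(\xi_j-\one),\qquad v\in V(i).
\end{equation}
Let $\cN(i)$ be the set of pairs $s=(v,\xi)$ such that $v$ is a Nash equilibrium of this game. Every $\xi$ occurs in such a pair, since continuous games on compact metric action sets have mixed equilibria \cite{Gl}.

To deliver the cost $x\in\R^N$ per unit time, the players keep an account $w(t)\in\R^N$ of costs still to be borne. It has drift $x-g$ and jumps $\ln\xi_j$, and it must remain negligible. The growth of $e^{p\cdot w}$ under arbitrary play is governed by the operators
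\begin{equation}\label{G}
\begin{aligned}
\cG_p^sf(i)&=\max_{u\in U(i)}\sum_{j\in S(i)}\pi_{ij}(u)\Big(\xi_j^p\,\frac{f(j)}{f(i)}-1\Big)-p\cdot g(i,s),\\
\cG_pf(i)&=\inf_{s\in\cN(i)}\cG_p^sf(i),
\end{aligned}
\end{equation}
which act on positive functions $f$.

A \emph{rule} is a choice of $s(i)\in\cN(i)$ for every $i$, with all $\xi_j=\one$ when $i$ is outside some finite set. A \emph{test function} is a positive $\phi$ such that $\ln(\phi/W)$ is bounded and, outside a finite set, $\cL^u\phi\le-\frac12\ell\phi$ for all $u$. The function $W$ is one. Define
\begin{equation}\label{H}
H(p)=\inf_{s,\phi}\ \sup_{i\in S}\ \cG_p^{s(i)}\phi(i)\in[-\infty,\infty),
\end{equation}
where the infimum is over rules and test functions. Put
\[
\Pi_0=\{p\le0,\ p\ne0\},\qquad \Pi_k=\Big\{p: p_l\le0\text{ for }l\ne k,\ \sum_lp_l>1\Big\},\qquad\Pi=\bigcup_{k=0}^N\Pi_k,
\]
and
\[
\cQ=\{x\in\R^N:p\cdot x+H(p)\le0\text{ for all }p\in\Pi\}.
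\]

\section{A scalar HJB equation and the set of equilibrium costs}
We begin with a verification lemma. A \emph{ledger for $x\in\R^N$} is an adapted process $w(t)\in\R^N$, together with a predictable $s(t)=(v(t),\xi(t))\in\cN(Y(t-))$, with the following two properties.
\begin{itemize}
\item Along each nonexplosive path, $\ln\xi$ is locally bounded, $\dot w=x-g(Y(t),s(t))$ between jumps, and a jump of $Y$ to $j$ adds $\ln\xi_j(t)$ to $w$.
\item For all $i$ and $a>0$, $\sup_{v'}\sup_{\tau\le T}\ln E_i^{v'}e^{a|w(\tau)|}$ is finite and is $o(T)$. Here $v'$ runs over profiles and $\tau$ over stopping times.
\end{itemize}

\begin{lemma}\label{Lver}
\begin{enumerate}[(i)]
\item Let $|A^T|\le\int_0^T|f(Y(t))|dt$ with $f=o(\ell)$, and let $\zeta^T$ be real and negligible at $i$. Then $\ln E_i^ve^{A^T+\zeta^T}-\ln E_i^ve^{A^T}=o(T)$ for every $v$.
\item The profile $v$ of a ledger for $x$ is a Nash equilibrium for every initial state and horizon $T$, with terminal cost $w(T)$, and its costs are $w(0)+Tx$. It is also a Nash equilibrium of the ergodic game, with costs $x$.
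\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\varphi_T(y)=T^{-1}\ln E_i^ve^{A^T+y\zeta^T}$ is convex. By \eqref{mom} and the Jensen and Cauchy--Schwarz inequalities, $\limsup_T|\varphi_T(y)|\le C$ with $C$ independent of $y$. Comparing slopes on $[-n,0]$, $[0,1]$ and $[0,n]$ gives $\limsup_T|\varphi_T(1)-\varphi_T(0)|\le2C/n$ for every $n$.

(ii) Under a profile $v'$, the process $X(t)=\exp\{\int_0^t(c_k-x_k)+w_k(t)\}$ has drift
\[
X(t)\big[g_k(Y(t),v'(t),\xi(t))-g_k(Y(t),v(t),\xi(t))\big].
\]
The drift vanishes for $v'=v$ and is nonnegative if only player $k$ deviates. The variables $X(\tau)$, $\tau\le T$, are bounded in $L^2$. Hence $X$ is a martingale in the first case and a submartingale in the second. This proves the first claim, and the second follows from (i).
\end{proof}

The next lemma produces all the eigenfunctions that we need.

\begin{lemma}\label{Leig}
Let $0<\beta\le\frac14$ and let $\omega:S\to\R$ be norm-like. There is a finite set $\mathscr K$, determined by $\omega$, with the following property. Let $\cG f(i)=h_i(r)$, where $r=(f(j)/f(i))_{j\in S(i)}$ and each $h_i$ is real, continuous and nondecreasing. Suppose that
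\begin{enumerate}[(a)]
\item $\cG W^\gamma\le-\omega$ and $\cG W^{-\gamma}\ge\omega$ for $\gamma\in\{\beta/2,\beta\}$;
\item for some $\kappa\ne0$ and $A>0$, $\sum_jr_j^\kappa\le A(1+|h_i(r)|)$ for all $i\in\mathscr K$ and all $r$.
\end{enumerate}
Then $\cG f\equiv h$ for some constant $h$ and some positive $f$ with
\[
f(i_0)=1,\qquad |h|\le C,\qquad|\ln f|\le C+\beta\ln W.
\]
The constant $C$ depends on $\cG$ only through $\omega$, $\kappa$ and $A$.
\end{lemma}
\begin{proof}
Let $B=\max(0,-\min\omega)$. Let $\mathscr K$ be a finite strongly connected set containing $i_0$ and $\{\omega\le B+2\ln W(i_0)\}$. For $0<\alpha\le1$ put $\bar y=\frac\beta2\ln W+B/\alpha$. By (a), $\cG e^{\bar y}\le\alpha\bar y$ and $\cG e^{-\bar y}\ge-\alpha\bar y$.

Let $y$ be the supremum of all $y'$ with $|y'|\le\bar y$ and $\cG e^{y'}\ge\alpha y'$. By monotonicity and continuity, $\cG e^y\ge\alpha y$. If this were strict at $i$, then $y(i)<\bar y(i)$ by monotonicity, and $y(i)$ could be increased. Thus $\cG e^y=\alpha y$ and $|\alpha y|\le B+\ln W$.

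The function $y-\beta\ln W$ attains its maximum at some state $i$. There
\[
-B-2\ln W(i_0)\le\alpha y(i)\le\cG W^\beta(i)\le-\omega(i),
\]
so $i\in\mathscr K$. In the same way $y+\beta\ln W$ attains its minimum in $\mathscr K$. By (b), $\kappa(y(j)-y(i))$ is bounded above along the edges of $\mathscr K$, uniformly in $\alpha$. This bounds the oscillation of $y$ on $\mathscr K$, and so $|y-y(i_0)|\le C+\beta\ln W$. Now let $\alpha\to0$ along a sequence for which $\alpha y(i_0)$ and $y-y(i_0)$ converge pointwise.
\end{proof}

Parts (iii) and (iv) below are the theorems of \cite{GGPP} in our setting. We include short proofs because the hypotheses differ.

\begin{lemma}\label{Llin}
Let $v$ be a stationary profile and let $c^*=o(\ell)$.
\begin{enumerate}[(i)]
\item There are $\rho=\rho^v(c^*)$ and $\psi>0$ such that $\cL^v\psi+c^*\psi=\rho\psi$, $\psi(i_0)=1$, and $\psi^a=o(W)$ for every real $a$. Moreover $\rho=\lim_TT^{-1}\ln E_i^ve^{\int_0^Tc^*}$ for all $i$.
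\item If $f>0$ and $\cL^vf+c^*f\le\rho f$, then $f$ is a multiple of $\psi$.
\item Let $\psi=(\psi_1,\dots,\psi_N)$ be the eigenfunctions for the costs $c_k(\cdot,v(\cdot))$. Then $v$ is an ergodic Nash equilibrium if and only if $\big(v(i),(\psi(j)/\psi(i))_j\big)\in\cN(i)$ for all $i$.
\item A stationary ergodic Nash equilibrium exists.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{pow}, Lemma \ref{Leig} applies to $\cG f=\cL^vf/f+c^*$, with any $\beta$, with $\kappa=1$ and with $\omega=\frac\beta2\ell-C_0-|c^*|$. It gives an eigenpair with $|\ln\psi|\le C+\beta\ln W$.

We prove (ii) for any such pair. Choose a nonempty finite set $\cD$ outside which $\cL^vW+(c^*-\rho)W<0$, and let $t=\max_\cD\psi/f$. The function $\psi/(tf+\varepsilon W)$ attains its maximum. It cannot do so outside $\cD$, where the denominator is a strict supersolution. Letting $\varepsilon\to0$ gives $\psi\le tf$. The nonnegative supersolution $tf-\psi$ vanishes at some state, hence at its successors, and hence everywhere.

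By (ii), applied with the larger of two eigenvalues, the pair does not depend on $\beta$. This gives $\psi^a=o(W)$. By \eqref{mom}, $\psi(Y(t))e^{\int_0^t(c^*-\rho)}$ is a martingale and $\ln\psi(Y(T))$ is negligible. Lemma \ref{Lver}(i) completes (i).

If the condition in (iii) holds, then $\ln\psi(Y(t))$ is a ledger and $v$ is an equilibrium. Suppose it fails for player $k$ at state $i$. Improving $v_k$ at $i$ alone gives a profile $v'$ with $\cL^{v'}\psi_k+c_k\psi_k\le\rho_k^v\psi_k$, strictly at $i$. By (ii), $\rho_k^{v'}<\rho_k^v$.

The bounds from Lemma \ref{Leig} are uniform in $v$. With uniqueness, this makes the functions $\psi_k$ pointwise continuous in $v$. Assign to $v$ all stationary $v'$ such that each $v_k'(i)$ is a best response to $v_{-k}(i)$ in \eqref{g}, with $\xi_j=\psi(j)/\psi(i)$. This correspondence on a compact convex set has nonempty convex values and a closed graph. It has a fixed point \cite{Fan}, \cite{Gl}, and (iv) follows from (iii).
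\end{proof}

\begin{lemma}\label{LH}
\begin{enumerate}[(i)]
\item If $s$ is a rule, $0<f=o(W)$ and $\cG_p^sf\le h$, then $H(p)\le h$.
\item For $p\in\Pi$, the function $\xi\mapsto\xi^p$ is convex on $(0,\infty)^N$.
\item If $x\in\cQ$, then $p\cdot x+H(p)\le0$ for every $p\in\R^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\phi=f+\varepsilon W$. Outside a finite set, $\cL^uf\le(h+|p|\bar c)f$. Since $f=o(W)$, it follows that $\phi$ is a test function. Also
\[
\phi\,\cG_p^s\phi\le f\,\cG_p^sf+\varepsilon W\cG_p^sW,
\]
and $\cG_p^sW\le h$ outside a finite set. Let $\varepsilon\to0$.

(ii) The Hessian form at $\xi$, in the direction $(\xi_la_l)_l$, is $\xi^p[(p\cdot a)^2-\sum_lp_la_l^2]$. It is nonnegative for $p\le0$. For $p\in\Pi_k$, the Cauchy--Schwarz inequality gives
\[
p_k^2a_k^2\le\Big(1+\sum_{l\ne k}|p_l|\Big)\Big((p\cdot a)^2+\sum_{l\ne k}|p_l|a_l^2\Big),
\]
and the first factor is at most $p_k$.

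(iii) Taking $f=1$ in (i) gives $H(0)\le0$. Taking $f=\phi^{1/2}$ for test functions $\phi$ gives $H(p)\le\frac12H(2p)$. This settles the vectors with exactly one positive coordinate and $\sum_lp_l=1$.

Each remaining $p\notin\Pi$ has two positive coordinates, or has one and satisfies $\sum_lp_l<1$. In both cases there are vectors $\xi$ with $p\cdot\xi\to\infty$ and $\xi^p/(p\cdot\xi)\to0$. In the first case, vary those two coordinates of $\xi$ while keeping $\xi^p=1$. In the second, take large multiples of a vector with $p\cdot\xi>0$. Using such a vector for all $j\in S(i)$ makes $\cG_p^sW(i)$ arbitrarily negative at any given state. With $\xi_j=\one$ we have $\cG_p^sW\le C_0-\ell+|p|\bar c$, which is below any given bound outside a finite set. Hence $H(p)=-\infty$.
\end{proof}

\begin{thm}\label{Teig}
Under Assumptions \ref{A1} and \ref{A2}, let $p\in\Pi$. Then $H(p)$ is finite, and the equation
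\begin{equation}\label{HJB}
\cG_pf(i)=H(p),\qquad i\in S,
\end{equation}
has a positive solution with $f\le CW^{1/4}$. No larger eigenvalue has a positive eigenfunction that is $o(W)$. If $S$ is finite, no other eigenvalue has a positive eigenfunction.
\end{thm}
\begin{proof}
Let $\sigma=\sum_kp_k$, so that $\sigma<0$ or $\sigma>1$, and let $\kappa=1/(1-\sigma)$. For $r>0$ the convex function $\xi\mapsto r\xi^p-p\cdot\xi$ has a critical point at $r^\kappa\one$. Therefore
\begin{equation}\label{key}
r\xi^p-1-p\cdot(\xi-\one)\ge(1-\sigma)(r^\kappa-1).
\end{equation}
The maximum in \eqref{G} is at least the value at $v$. So, with $r_j=f(j)/f(i)$,
\begin{equation}\label{low}
\cG_p^sf(i)\ge(1-\sigma)\sum_j\pi_{ij}(v)(r_j^\kappa-1)-|p|\bar c(i).
\end{equation}

Write $\cG_pf(i)=h_i(r)$. The function $h_i$ is finite and nondecreasing. Let $r$ range over a compact subset of the open orthant, and let $s$ be within $1$ of the infimum. Applying \eqref{key} with $r_j/2$ bounds $\frac12\sum_j\pi_{ij}(v)r_j\xi_j^p$, and hence each $\xi_j^p$. So $h_i$ is locally an infimum of uniformly Lipschitz functions, and is continuous.

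Condition (b) of Lemma \ref{Leig} holds on any finite set. For $\sigma<0$ this follows from \eqref{low}. For $\sigma>1$, take $\xi_j=\varepsilon r_j^\kappa\one$ to obtain
\[
h_i(r)\le C_i+\sum_j\big(\varepsilon^\sigma\max_u\pi_{ij}(u)-\sigma\varepsilon\min_u\pi_{ij}(u)\big)r_j^\kappa.
\]
The coefficients are negative for small $\varepsilon$.

Fix a rule $s^0$ with all $\xi_j=\one$. Put $\beta=\min(\frac14,|1-\sigma|)$ and $\omega=\frac\beta2\ell-C_0-|p|\bar c$, and let $\gamma\in\{\beta/2,\beta\}$. By \eqref{pow}, $\cG_p^{s^0}W^\gamma\le-\omega$. The function $(1-\sigma)(y^{-\gamma\kappa}-1)$ is convex in $y$, so it is at least $-\gamma(y-1)$. Hence \eqref{low} gives $\cG_pW^{-\gamma}\ge\omega$.

For a finite set $\cD\supset\mathscr K$, consider the operator equal to $\cG_p$ on $\cD$ and to $\cG_p^{s^0}$ outside $\cD$. Lemma \ref{Leig} gives it an eigenpair $(h_\cD,f_\cD)$, with bounds independent of $\cD$. Choosing near-minimizers on $\cD$ and using Lemma \ref{LH}(i), we get $h_\cD\ge H(p)$. Letting $\cD\uparrow S$ along a subsequence gives $\cG_pf\equiv h\ge H(p)$, with $0<f\le CW^{1/4}$.

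Conversely, let $\cG_pf\equiv h$ with $0<f=o(W)$. For any rule $s$ and test function $\phi$, the ratio $f/\phi$ attains its maximum at some $i$, and there $h\le\cG_p^{s(i)}\phi(i)$. Thus $h\le H(p)$. If $S$ is finite, any choice of near-minimizers is a rule, so also $h\ge H(p)$.
\end{proof}

\subsection{The construction of Nash equilibria}

\begin{thm}\label{Tex}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[(i)]
\item Each $x\in\cQ$ has a ledger with $w(0)=0$.
\item Each interior point of $\cQ$ belongs to $\cE$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\delta\ge0$ be such that $\cQ$ contains the closed ball of radius $\delta$ about $x$, with $\delta>0$ in case (ii). By Lemma \ref{LH}(iii),
\begin{equation}\label{slack}
p\cdot x+H(p)\le-\delta|p|\qquad\text{for all }p\in\R^N.
\end{equation}

\emph{Step 1: finitely many rules suffice for bounded $p$.} Given a rule $s$, a test function $\phi$, a vector $p$ and $\epsilon\in[0,1]$, write $z_j=\ln\xi_j(i)$, $b=x-g(i,s(i))$ and
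\[
\Gamma(i)=\max_u\sum_j\pi_{ij}(u)\Big(e^{p\cdot z_j+\epsilon I_{\{z_j\ne0\}}}\frac{\phi(j)}{\phi(i)}-1\Big)+p\cdot b+\epsilon|b|.
\]
For $\epsilon=0$ this is $p\cdot x+\cG_p^{s(i)}\phi(i)$. Fix $n\ge1$ and $|p^0|\le n+1$. By \eqref{slack}, some pair $(s,\phi)$ has $\sup_i\Gamma(i)<1/n-\delta|p^0|$ at $(p,\epsilon)=(p^0,0)$. Outside a finite set we have $z_j=0$ and, for all $|p|\le n+1$ and $\epsilon\le1$,
\[
\Gamma\le-\tfrac12\ell+(n+2)(|x|+\bar c)\le-\tfrac14\ell-\delta(n+1).
\]
On that finite set, $\Gamma$ is continuous in $(p,\epsilon)$. By compactness of the ball, we can assign a pair $(s,\phi)$ to each $|p|\le n+1$, measurably and using finitely many pairs, so that
\begin{equation}\label{Gam}
\Gamma(i)\le\frac1n-\delta|p|-\frac14\ell(i)I_{\{i\notin\cD_n\}},\qquad|z_j|\le B_n,\qquad|\ln(\phi/W)|\le B_n.
\end{equation}
Here $\cD_n$ is finite and $\epsilon=\epsilon_n>0$. We may take $\epsilon_n\le1$ decreasing and $B_n\ge1$ increasing.

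\emph{Step 2: blocks.} Put
\[
\eta_n=\frac{\epsilon_n}{2NB_n},\qquad L_n=\frac{2B_{n+1}+n+2}{\eta_n},\qquad K_n=L_n+B_n+2,
\]
and let $R_0=0$ and $R_n=R_{n-1}+nK_{n+2}^2$. Let $\vartheta$ be the piecewise linear concave function with $\vartheta(R_n)=n$, and let $F(w)=\int_0^{|w|}\vartheta$. Then $F(w)/|w|\to\infty$.

A \emph{position} is a triple $(n,\bar w,w)$ with
\[
R_{n-1}-1\le|\bar w|\le R_n+1,\qquad|w-\bar w|<L_n.
\]
At this position put $p=\nabla F(\bar w)$, so that $n-2\le|p|\le n+1$. Use the pair $(s,\phi)$ assigned to $n$ and $p$, and define
\[
Z=\phi(i)\exp\{F(\bar w)+p\cdot(w-\bar w)+\eta_n|w-\bar w|\}.
\]

The ball of radius $K_n$ about $\bar w$ lies in $\{|w|<R_{n+1}\}$ and, for $n\ge3$, in $\{|w|\ge R_{n-2}\}$. The Hessian of $F$ has norm at most $\vartheta(|w|)/|w|$, which is nonincreasing in $|w|$ and at most $K_n^{-2}$ on this ball. Hence
\begin{equation}\label{Tay}
F(w')\le F(\bar w)+p\cdot(w'-\bar w)+1\qquad\text{if }|w'-\bar w|\le K_n.
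\end{equation}
Also $B_n\le B_2+|w|$ at every position. Therefore
\begin{equation}\label{Zlow}
Z\ge e^{-1-B_2}\,W(i)\,e^{F(w)-|w|}.
\end{equation}

A block ends when $w$ moves to a point $w'$ with $|w'-\bar w|\ge L_n$. All jumps of $w$ within a block will have length at most $B_n+1$, so $|w'-\bar w|\le K_n-1$. We then \emph{reset} the position to $(n',w'',w'')$, where $R_{n'-1}\le|w'|<R_{n'}$ and $w''$ is a point, specified below, with $|w''-w'|\le1$. Since $n'\le n+1$, \eqref{Gam} and \eqref{Tay} bound the new value of $Z$ by
\[
\phi(i)\exp\{2B_{n+1}+F(\bar w)+p\cdot(w'-\bar w)+n+2\}.
\]
By the choice of $L_n$, a reset therefore does not increase $Z$.

\emph{Step 3: proof of (i).} Start from $(1,0,0)$. Let $w$ move with velocity $b$, add $z_j$ at each jump to $j$, and reset with $w''=w'$. During a sojourn at $i$, \eqref{Gam} gives
\[
\dot Z/Z\le p\cdot b+\eta_n|b|\le1+\max_u\sum_j\pi_{ij}(u).
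\]
By \eqref{Zlow}, $w$ is thus locally bounded along any nonexplosive path. On a bounded time interval only finitely many rules are used, so resets cannot accumulate. The rule in force just before time $t$, evaluated at $Y(t-)$, defines a predictable $s(t)$.

Under any profile, the drift of $Z$ is at most $\Gamma Z$. Let $\varepsilon>0$. For $n\ge1/\varepsilon$ we have $\Gamma\le\varepsilon$. For $n<1/\varepsilon$ we have $\Gamma\le0$ outside a finite set of states, and on that set $Z$ is bounded. So $\Gamma Z\le\varepsilon Z+C_\varepsilon$. Localization and Fatou's lemma give
\[
E_i^{v'}[e^{-\varepsilon\tau}Z(\tau)]\le Z(0)+C_\varepsilon/\varepsilon
\]
for all $v'$ and all bounded stopping times $\tau$. By \eqref{Zlow}, $e^{a|w|}\le C_aZ$ for each $a$. Hence $w$ is a ledger.

\emph{Step 4: proof of (ii).} Let $M$ consist of the positions with $\bar w,w\in\nu_n\mathbb Z^N$, where $0<\nu_n\le N^{-1/2}$ will be chosen below. There are finitely many for each $n$. To \emph{round} a point to a grid is to replace each coordinate at random by an adjacent grid value, keeping the mean of its exponential unchanged. Coordinates already on the grid do not move. The memory evolves as follows.
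\begin{itemize}
\item At a jump to $j$, the point $w+z_j$ is rounded to $\nu_n\mathbb Z^N$.
\item For each $k$ with $b_k\ne0$, the coordinate $w_k$ changes by $d_k=\nu_n\operatorname{sign}b_k$ at rate $b_k/(e^{d_k}-1)$.
\item If either move ends the block, $w''$ is obtained by rounding $w'$ to $\nu_{n'}\mathbb Z^N$.
\end{itemize}
The first move adds at most $p\cdot z_j+(\eta_nB_n+(n+2)\sqrt N\nu_n)I_{\{z_j\ne0\}}$ to the exponent in $Z$. The second kind contributes to $\hat\cL^uZ/Z$ at most
\[
\sum_kb_k\,\frac{e^{p_kd_k+\eta_n\nu_n}-1}{e^{d_k}-1}\le p\cdot b+(\eta_n+C_n\nu_n)\sum_k|b_k|,
\]
where $\hat\cL^u$ is the generator of the extension and $C_n$ depends only on $n$. For small $\nu_n$ we therefore have $\hat\cL^uZ\le\Gamma Z$. Put $\hat W=(ZW)^{1/2}$. The arithmetic-geometric mean inequality gives
\[
\hat\cL^u\hat W/\hat W\le\tfrac12\Gamma+\tfrac12(C_0-\ell)\le C-\hat\ell,\qquad\hat\ell=1+\tfrac12(\delta n+\ell(i)).
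\]
Both $\hat\ell$ and $\hat W$ are norm-like, and $\bar c=o(\hat\ell)$. After scaling $\hat W$, Assumption \ref{A2} holds.

Outside a finite set, every state has a successor with smaller $\hat W$. So every state leads to that finite set, and there is a closed communicating class $\hat S$. The restriction to $\hat S$ is a stable extension.

Finally let $\psi_k=e^{w_k}$. Rounding preserves its mean, so for every $v'\in V(i)$,
\[
\hat\cL^{v'}\psi_k/\psi_k+c_k(i,v')=g_k(i,v',\xi)+b_k.
\]
At the action profile of the current rule this equals $x_k$, and player $k$ cannot lower it. Also $e^{a|w|}\le C_a\hat W$ for each $a$. By \eqref{mom}, $w$ is a ledger for $x$ in the extension, and its profile is stationary. Lemma \ref{Lver} gives $x\in\cE$.
\end{proof}

We turn to the converse.

\begin{thm}\label{Tconv}
Under Assumptions \ref{A1} and \ref{A2}, $\mathcal C(i)\subset\cQ$ for every $i$, and $\cE\subset\cQ$.
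\end{thm}
\begin{proof}
Fix $p\in\Pi$, and let $f$ be the solution of \eqref{HJB} from Theorem \ref{Teig}.

\emph{Finite horizons.} Let $v$ be an equilibrium from $i$, with horizon $T$, cost vector $J$ and a terminal cost $\zeta$ from a negligible family. Put
\[
\Psi_k(t)=E_i^v\big[e^{\int_t^Tc_k+\zeta_k}\,\big|\,\mathscr F_t\big].
\]
For a stopping time $\tau\le T$ and $|a|\ge1$, Jensen's inequality bounds $E_i^{v'}\Psi_k(\tau)^a$ by the expectation of $e^{|a|(\int_0^T\bar c+|\zeta|)}$ under the profile that follows $v'$ until $\tau$ and $v$ afterwards. Hence
\begin{equation}\label{Psimom}
\sup_{v'}\sup_{\tau\le T}E_i^{v'}\Psi_k(\tau)^a<\infty\qquad\text{for all real }a.
\end{equation}

Let $\chi_j(t)$ count the jumps to $j$. In the natural filtration of a nonexplosive jump process, every martingale is a constant plus the integral of a predictable process against the compensated jump measure. The integrand is almost surely integrable against the compensator \cite[Chapter VIII]{Br}. Applying this to the positive martingales $e^{\int_0^tc_k}\Psi_k(t)$ gives a predictable $\xi(t)$ with
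\begin{equation}\label{BSDE}
d\Psi_k(t)=\Psi_k(t-)\Big[-g_k(Y(t-),v(t),\xi(t))\,dt+\sum_j(\xi_{jk}(t)-1)\,d\chi_j(t)\Big].
\end{equation}
No jump occurs with $\xi_{jk}\le0$, so the compensator of such jumps vanishes and we may take $\xi>0$. By equivalence of the laws, \eqref{BSDE} holds under every profile.

Let $v'_k(t)$ be a predictable minimizer of $g_k(Y(t-),\cdot,v_{-k}(t),\xi(t))$, and let $\Delta(t)\ge0$ be its improvement over $v_k(t)$. Under $v'=(v_k',v_{-k})$ put $X(t)=e^{\int_0^tc_k}\Psi_k(t)$. Then $X(t)+\int_0^tX\Delta$ is a nonnegative local martingale, so
\[
E_i^{v'}X(T)+E_i^{v'}\int_0^TX\Delta\,dt\le\Psi_k(0).
\]
Since $v$ is an equilibrium, the first term is at least $\Psi_k(0)$. Thus $\Delta=0$. This holds for every $k$, so $s(t)=(v(t),\xi(t))\in\cN(Y(t-))$ for almost all $t$, almost surely.

Let $u(t)$ be a predictable maximizer in $\cG_p^{s(t)}f(Y(t-))$. Under the profile $u$, the process $\Theta(t)=e^{-H(p)t}f(Y(t))\Psi(t)^p$ has drift
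\[
\Theta(t)\big[\cG_p^{s(t)}f(Y(t))-H(p)\big]\ge0.
\]
By \eqref{mom}, \eqref{Psimom} and $f^4\le CW$, the variables $\Theta(\tau)$, $\tau\le T$, are bounded in $L^2$. So the jumps of $\Theta$ are locally integrable, and $\Theta$ is a submartingale. Therefore
\[
f(i)\,e^{p\cdot J+TH(p)}\le E_i^u\big[f(Y(T))e^{p\cdot\zeta}\big]\le C\,(W(i)+C_1T)^{1/2}\big(E_i^ue^{2|p||\zeta|}\big)^{1/2}.
\]
Taking logarithms, dividing by $T$ and passing to the limit gives $p\cdot x+H(p)\le0$ for $x\in\mathcal C(i)$.

\emph{Stable extensions.} Let $v$ be a stationary equilibrium of a stable extension, with costs $x$ and eigenfunctions $\psi=(\psi_1,\dots,\psi_N)$. At the state $(i,m)$ put
\[
\xi_j=\sum_{m'}\mu(m'|i,m,j)\,\frac{\psi(j,m')}{\psi(i,m)}.
\]
Lemma \ref{Llin}, applied to the extension, shows that $s=(v(i,m),\xi)\in\cN(i)$ and
\[
x-g(i,s)=\sum_{m'}q(m'|i,m)\Big(\frac{\psi(i,m')}{\psi(i,m)}-\one\Big).
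\]
Let $\Theta(i,m)=f(i)\psi(i,m)^p$. By Lemma \ref{LH}(ii), we may apply Jensen's inequality to the $\mu$-terms and the tangent inequality at $\one$ to the $q$-terms. This gives, at every state,
\[
\max_u\hat\cL^u\Theta/\Theta\ge\cG_p^sf(i)+p\cdot x\ge H(p)+p\cdot x.
\]
The function $\tilde W=W+\hat W$ is norm-like on $\hat S$, with $\hat\cL^u\tilde W\le C$ and $\Theta=o(\tilde W)$. At a maximum of $\Theta/(1+\varepsilon\tilde W)$ we get $H(p)+p\cdot x\le\varepsilon C$. Let $\varepsilon\to0$.
\end{proof}

\begin{thm}\label{Tmain}
Under Assumptions \ref{A1} and \ref{A2}, the set $\cQ$ is nonempty, compact and convex, and
\[
\mathcal C(i)=\cQ\quad\text{for every }i\in S,\qquad\operatorname{int}\cQ\subset\cE\subset\cQ.
\]
For each $x\in\cQ$ there is a single profile, using no public randomization, that is a Nash equilibrium for all horizons and initial states, with negligible terminal costs and cost vector exactly $Tx$. It is also an ergodic Nash equilibrium with costs $x$.
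\end{thm}
\begin{proof}
The set $\cQ$ is an intersection of closed half-spaces. By Theorem \ref{Teig}, the choices $p=-e_k$ and $p=2e_k$ bound it. The game is a stable extension of itself, so $\cE\ne\emptyset$ by Lemma \ref{Llin}(iv). The rest follows from Lemma \ref{Lver} and Theorems \ref{Tex} and \ref{Tconv}.
\end{proof}

\subsection{The inefficiency of Nash equilibria}
Let $\Sigma$ be the set of probability vectors in $\R^N$. For $\lambda\in\Sigma$, the value of the team problem is
\[
\Lambda(\lambda)=\inf\{\rho^v(\lambda\cdot c):v\text{ stationary}\}.
\]
Call $x$ \emph{dominated} if some profile $v$ has $\rho_k^v(i)<x_k$ for all $k$ and $i$. The next lemma shows that incentives are subject to a budget constraint on the geometric means of the $\xi_j$, whereas costs depend on their arithmetic means.

\begin{lemma}\label{Lbud}
Let $x\in\cQ$, $\lambda\in\Sigma$ and $\mathcal I=\{k:\lambda_k>0\}$. There are a stationary $v$, a function $\Phi>0$ and positive numbers $\xi_{jk}=\xi_{jk}(i)$, $k\in\mathcal I$, such that at every state $i$ each player in $\mathcal I$ is best responding in \eqref{g}, and
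\[
\xi_j^\lambda\ge\Phi(j)/\Phi(i)\quad\text{for }j\in S(i),\qquad\lambda\cdot g(i,v(i),\xi)\le\lambda\cdot x.
\]
\end{lemma}
\begin{proof}
For $a=1,2,\dots$ let $(\Phi_a)^a$ solve \eqref{HJB} for $p=-a\lambda$, with $\Phi_a(i_0)=1$. At each state choose $s=(v,\xi)$ within $1$ of the infimum. Since $H(p)\le a\lambda\cdot x$,
\[
\frac1a\sum_j\pi_{ij}(v)\Big[\Big(\frac{\Phi_a(j)}{\Phi_a(i)\xi_j^\lambda}\Big)^a-1\Big]+\lambda\cdot g(i,s)\le\lambda\cdot x+\frac1a.
\]
Hence $\lambda\cdot\xi_j\le C_i$ and $\Phi_a(j)/\Phi_a(i)\le(C_ia)^{1/a}\xi_j^\lambda$. By strong connectivity, $\ln\Phi_a$ is pointwise bounded. Pass to a subsequence along which $\Phi_a$, $v$ and the $\xi_{jk}$, $k\in\mathcal I$, converge at every state. The two inequalities and the best response conditions pass to the limit. The first inequality shows that the limiting $\xi_{jk}$ are positive.
\end{proof}

\begin{thm}\label{Tineff}
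Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $x\in\cQ$ is not dominated. Then there are $\lambda\in\Sigma$ and a stationary $v$ with $\lambda\cdot x=\Lambda(\lambda)=\rho^v(\lambda\cdot c)$, whose eigenfunction $\Phi$ has the following properties at every state $i$:
\begin{enumerate}[(i)]
\item $v(i)$ minimizes $\cL^{v'}\Phi(i)+\lambda\cdot c(i,v')\Phi(i)$ over $v'\in V(i)$;
\item for each $k$ with $\lambda_k>0$, $v(i)$ minimizes $\cL^{v'}\Phi(i)+c_k(i,v')\Phi(i)$ over the deviations $v'=(v'_k,v_{-k}(i))$.
\end{enumerate}
\end{thm}
\begin{proof}
We first show that $\lambda\cdot x\le\Lambda(\lambda)$ for some $\lambda\in\Sigma$. Suppose not. Each function $\lambda\mapsto\rho^v(\lambda\cdot c)$ is finite and convex on $\R^N$, so $\Lambda$ is upper semicontinuous. Hence some $x'=x-\varepsilon_0\one$, $\varepsilon_0>0$, satisfies $\lambda\cdot x'\ge\Lambda(\lambda)$ on $\Sigma$.

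Now drop the incentive constraints. That is, replace $\cN(i)$ by the set of all triples $(v,\xi,y)$ with $y\in[0,\infty)^N$, and $g$ by $g+y$. In a rule we also require $y=0$ outside a finite set. Let $H'$ be the resulting quantity \eqref{H}. As before $H'(0)\le0$. If some $p_k>0$, large values of $y_k$ on large finite sets give $H'(p)=-\infty$.

Let $p=-a\lambda$ with $a>0$ and $\lambda\in\Sigma$. The proof of Theorem \ref{Teig} applies unchanged and gives an eigenfunction $f\le CW^{1/4}$ for $H'(p)$. Take any stationary $v$, with eigenfunction $\Phi$ for $\lambda\cdot c$. At a maximum of $f/(\Phi^a(1+\varepsilon W))$, use the triple with profile $v(i)$, $\xi_j=(\Phi(j)/\Phi(i))\one$ and $y=0$. This gives
\[
H'(p)\le\varepsilon C_1+a\rho^v(\lambda\cdot c),
\]
and so $H'(p)\le a\Lambda(\lambda)$.

Thus $p\cdot x'+H'(p)\le0$ for all $p$. Steps 1--3 in the proof of Theorem \ref{Tex} do not use the incentive constraints. They give a profile and a negligible process $w$ for which $\exp\{\int_0^t(c_k-x_k')+w_k(t)\}$ is a supermartingale for every $k$. By Lemma \ref{Lver}(i), the ergodic costs of this profile are at most $x'$. So $x$ is dominated, a contradiction.

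Choose $\lambda$ with $\lambda\cdot x\le\Lambda(\lambda)$, and take $v,\Phi,\xi$ from Lemma \ref{Lbud}. Since $\Phi(j)/\Phi(i)\le\xi_j^\lambda\le\lambda\cdot\xi_j$,
\[
\cL^v\Phi/\Phi+\lambda\cdot c\le\lambda\cdot g\le\lambda\cdot x\le\Lambda(\lambda)\le\rho^v(\lambda\cdot c).
\]
By Lemma \ref{Llin}(ii), $\Phi$ is the eigenfunction and equality holds throughout. Equality of the arithmetic and geometric means forces $\xi_{jk}=\Phi(j)/\Phi(i)$ whenever $\lambda_k>0$, which is (ii). If (i) failed at some state, improving $v$ there would give an eigenvalue below $\Lambda(\lambda)$, again by Lemma \ref{Llin}(ii).
\end{proof}

\begin{corollary}\label{Cor}
In addition, let $U_k(i)=[0,1]$ and let the rates be continuously differentiable in $u$. Suppose that $c_k(i,u)$ depends only on $(i,u_k)$, and has a positive derivative in $u_k\in(0,1)$ that tends to $\infty$ as $u_k\uparrow1$. If $x\in\cQ$ is not dominated, then either $x_k=\Lambda(e_k)$ for some $k$, or the $\lambda$ of Theorem \ref{Tineff} gives positive weight to at least two players, all of whom choose the action $0$ at every state under $v$.
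\end{corollary}
\begin{proof}
If $\lambda=e_k$, the first alternative holds. Otherwise let $0<\lambda_k<1$, and put $B(u_k)=\cL^{u_k,v_{-k}(i)}\Phi(i)/\Phi(i)$. Every point in the support of $v_k(i)$ minimizes both $B+c_k$ and $B+\lambda_kc_k$. It is not $1$, because the derivative of $c_k$ blows up there. It is not interior, because the two first order conditions would make that derivative vanish.
\end{proof}

\section{Examples}
The first example is a variant of the shop in \cite[Section 4]{GGPP}. Its transition rates are unbounded, and its costs may be unbounded but are sublinear.

\begin{example}\label{E1}
The stock is $i\in S=\{1,2,\dots\}$. A buyer and a seller choose efforts $u_1,u_2\in[0,1]$. With $0<a_1<a_2$ and holding costs $r_k(i)=o(i)$, let
\begin{gather*}
\pi_{i,i+1}(u)=a_1i+u_1,\qquad\pi_{i,i-1}(u)=a_2i+u_2\quad(i\ge2),\\
c_k(i,u)=r_k(i)+1-\sqrt{1-u_k^2}.
\end{gather*}
\end{example}

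\begin{proposition}
Example \ref{E1} satisfies Assumptions \ref{A1} and \ref{A2}. Suppose that no convex combination of $r_1$ and $r_2$ is constant. Then every $x\in\cQ$ is dominated, except possibly when $x_k=\Lambda(e_k)$ for some $k$.
\end{proposition}
\begin{proof}
Assumption \ref{A1} is clear. For Assumption \ref{A2}, take $W(i)=y^i$ with $1<y<a_2/a_1$, and $\ell(i)=1+(y-1)(a_2/y-a_1)i$. In the second alternative of Corollary \ref{Cor}, both efforts vanish at every state. The marginal cost of effort at $0$ is zero, so Theorem \ref{Tineff}(i) gives $\Phi(j)\ge\Phi(i)$ for all neighbours $j$ of $i$. Then $\Phi$ is constant, and hence so is $\lambda_1r_1+\lambda_2r_2$, a contradiction.
\end{proof}

In the second example the risk premium is explicit.

\begin{example}\label{E2}
Each of two workers tends one machine, and is either careful ($u_k=1$) or careless ($u_k=0$). Machine $k$ has faults at rate $1+d(1-u_k)$, where $d>0$. The state $i\in\{0,1\}^2$ records the parities of the two fault counts, so that every fault is observed and traced to its machine. Care costs a worker $1$ per unit time, and carelessness costs his colleague $\beta>1$. With risk parameter $\theta>0$,
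\[
c_k(i,u)=\theta\big(u_k+\beta(1-u_{3-k})\big).
\]
Mutual care has costs $\theta\one$. Mutual carelessness is a stationary equilibrium with costs $\theta\beta\one$. Put
\[
\varrho=\frac{\theta}{d(d+\theta)}.
\]
\end{example}

\begin{proposition}\label{P2}
In Example \ref{E2} the following hold.
\begin{enumerate}[(i)]
\item Every $x\in\cQ$ satisfies $x_1+x_2\ge2\theta\min(\beta,1+\varrho)$.
\item If $\varrho\ge\beta-1$, then $\cQ=\{\theta\beta\one\}$.
\item If $\varrho<\beta-1$, then $(\theta\beta-\varepsilon)\one$ is an interior point of $\cQ$ for all small $\varepsilon>0$.
\item If $1+(\beta+3)\theta/(2d^2)\le y\le\beta$, then $\theta y\one\in\cQ$.
\end{enumerate}
\end{proposition}
\begin{proof}
Label a jump by the machine $j$ that causes it, and let $A=1+\theta/d$. In the game \eqref{g}, care is optimal for worker $k$ exactly when $\xi_{kk}\ge A$, and carelessness exactly when $\xi_{kk}\le A$.

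(i) Apply Lemma \ref{Lbud} with $\lambda=(\frac12,\frac12)$. At a state where $\Phi$ is least, $\xi_{j1}\xi_{j2}\ge1$ for $j=1,2$. Let $y_j$ be the probability that worker $j$ is careful there. Machine $j$ contributes to $g_1+g_2$ the amount
\[
\theta\big(y_j+\beta(1-y_j)\big)+\big(1+d(1-y_j)\big)(\xi_{j1}+\xi_{j2}-2).
\]
If $y_j=0$, this is at least $\theta\beta$. Otherwise $\xi_{jj}\ge A$, and it is at least $\theta+A+A^{-1}-2=\theta(1+\varrho)$.

(ii) Each $x\in\cQ$ is the cost of an ergodic equilibrium, and a careless worker pays at most $\theta\beta$. So $x_k\le\theta\beta$. Now use (i) and $\cQ\neq\emptyset$.

For the remaining parts write $p=-a\lambda$ with $a>0$. If one pair $(v,\xi)\in\cN(i)$ with $\xi_1^\lambda=\xi_2^\lambda=1$ is used at every state, then Lemma \ref{LH}(i) with $f=1$ gives
\[
p\cdot x+H(p)\le a(\lambda\cdot g-\lambda\cdot x).
\]
By symmetry it suffices to treat $\lambda=(t,1)$ with $0\le t\le1$, and $\lambda=(-1,t)$ with $0\le t<1$. The baseline is mutual carelessness with $\xi_j=\one$, for which $g=\theta\beta\one$. For $\lambda=(t,1)$ and any real $t$, making worker 1 careful with $\xi_1=(A,A^{-t})$ changes $\lambda\cdot g$ by the convex function
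\[
D(t)=\theta(t-\beta)+\big[t(A-1)+A^{-t}-1\big].
\]

(iii) Let $x=(\theta\beta-\varepsilon)\one$. On $[0,1]$ we have $D\le D(1)=\theta(1+\varrho-\beta)<0$. So for $\lambda=(t,1)$ we obtain $\lambda\cdot x-\lambda\cdot g\ge|D(1)|-2\varepsilon$. For $\lambda=(-1,t)$ the baseline gives the margin $\varepsilon(1-t)$. For $t$ near $1$, making worker 1 careful gives a margin of at least $-tD(-1/t)\ge\theta$, because $D(-1)=-\theta(1+\beta)$. For small $\varepsilon$ the margins are bounded away from zero, so $x$ is an interior point.

(iv) The baseline handles $\lambda=(-1,t)$. For $\lambda=(t,1)$, make worker 1 careful as above. If $t\ge1/\beta$, make worker 2 careful as well, with $\xi_2=(A^{-1/t},A)$. In both cases $\lambda\cdot c\le\theta(1+t)$. Using
\[
A^{-m}\le1-m(A-1)+\tfrac12m(m+1)(A-1)^2\qquad(m\ge0),
\]
we get $\lambda\cdot g\le\theta(1+t)+\frac12(\beta+3)(\theta/d)^2\le\theta y(1+t)$.
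\end{proof}

By (i) and (iv), the best symmetric point of $\theta^{-1}\cQ$ exceeds the cost of mutual care by an amount of exact order $\theta$ as $\theta\to0$. Efficiency is thus recovered in the risk-neutral limit. By (ii), (iii) and Theorem \ref{Tmain}, for $d=1$ and $\beta=3/2$ a stable public memory can make both workers better off than mutual carelessness if and only if $\theta<1$.

\begin{remark}\label{Rzero}
The terminal costs in the definition of $\mathcal C(i)$ cannot be omitted. In Example \ref{E2} take $\zeta=0$, and choose $h>0$ with $e^{\theta(1+\beta)h}<A$. Suppose that $\Psi(t_0)$ in the proof of Theorem \ref{Tconv} is deterministic. Then $\xi_{kk}<A$ almost everywhere on $[t_0-h,t_0]$. Both workers are therefore careless on this interval, and $\Psi(t_0-h)$ is deterministic. By induction from $t_0=T$, every equilibrium has costs $T\theta\beta\one$, even when $\cQ$ has interior points.
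\end{remark}

\end{document}
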